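# Interfacial energy and the causal limit of weighted energy-dissipation functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted energy-dissipation functionals with time scale $\varepsilon$ for scalar fields whose gradient takes finitely many values and whose interfaces cost $\sigma$ per unit area. The setting covers convex domains without boundary conditions, and cubes with Dirichlet conditions and coordinate slopes. The latter case includes the bistable bar and the island-growth model of Conti & Ortiz. For $\sigma\le\varepsilon\le1$, all minimizers lie within $C(\varepsilon^{1/2}+(\sigma/\varepsilon)^{1/3})$ of the relaxed gradient flow. For those two models the bound is optimal over bounded sets of data, and convergence holds for all data if and only if $\sigma=o(\varepsilon)$. For a quartic potential with diffuse interfaces on the torus, smooth initial data, and convergent loads, the threshold is instead $\sigma=o(\varepsilon^{1/2})$.

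## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be bounded, open, and convex, and let $K\subset\mathbb R^d$ be a finite, nonempty set of slopes. Let $H=L^2(\Omega)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We work in either of two settings.

- **(N)** $\Omega$ and $K$ are arbitrary, and no boundary condition is imposed.
- **(D)** $\Omega=(0,1)^d$, $K=\{\pm e_1,\dots,\pm e_d\}$, and all states vanish on $\partial\Omega$.

The Lipschitz states $v:\Omega\to\mathbb R$ with $\nabla v\in\operatorname{co}K$ form a closed convex set $\mathcal C\subset H$. Their *interfacial energy* is
$$P(v)=|D^2v|(\Omega)\quad\text{if }v\in\mathcal C\text{ and }\nabla v\in BV(\Omega;K),\qquad P(v)=\infty\quad\text{otherwise},$$
where matrices carry the Frobenius norm. Given $u_0\in\mathcal C$, $f\in L^2(0,T;H)$, and $\varepsilon,\sigma>0$, we minimize the *weighted energy-dissipation* (WED) functional
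$$F_{\varepsilon\sigma}(v)=\int_0^T\mathrm e^{-t/\varepsilon}\Big(\frac12\|v'\|^2+\frac1\varepsilon\big(\sigma P(v)-(f,v)\big)\Big)\,\mathrm dt\tag{1.1}$$
among all $v\in H^1(0,T;H)$ with $v(0)=u_0$. We compare the minimizers with the *relaxed flow*
$$U'+\partial I_{\mathcal C}(U)\ni f,\qquad U(0)=u_0,\tag{1.2}$$
where $I_{\mathcal C}$ is the indicator function of $\mathcal C$.

WED functionals were proposed by Mielke & Ortiz [MO08] as a tool for relaxing evolution problems with microstructure. Setting (D) with $d=1$ and $d=2$ gives the two examples of Conti & Ortiz [CO08], a bistable bar and a faceted thin film. At fixed $\varepsilon$, they computed the relaxation without interfacial energy and derived scaling laws with it.

Mielke & Stefanelli [MS11, Subsecs. 7.5–7.6] then took the *causal limit* $\varepsilon\to0$, without interfacial energy. They proved that almost minimizers converge to $U$ if their excess is $o(\varepsilon^2\mathrm e^{-T/\varepsilon})$. Treating $\sigma P$ as an error term in that result leads to an exponentially small bound on $\sigma$.

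Yet it is the interfacial energy that gives the microstructure a scale and ensures that minimizers exist. We therefore ask how much of it the causal limit tolerates.

**Theorem 1.1 (Convergence).** *In setting* (N) *or* (D), *let $0<\sigma\le\varepsilon\le1$. Then $F_{\varepsilon\sigma}$ has minimizers, and every minimizer $u$ fulfills*
$$\max_{[0,T]}\|u-U\|\le C\Big(\varepsilon^{1/2}+\Big(\frac\sigma\varepsilon\Big)^{1/3}\Big),\tag{1.3}$$
*where $C$ depends only on $\Omega$, $K$, $T$, and a bound for $\|f\|_{L^2(0,T;H)}$.*

The initial datum may have infinite interfacial energy, as does the datum $u_0=0$ of [CO08].

**Theorem 1.2 (Sharpness).** *Consider setting* (D), *and let $p=\operatorname{dist}(\cdot,\partial\Omega)$.*

(i) *If $u_0=p$ and $\|f\|^2_{L^\infty(\Omega\times(0,T))}<2\sigma/\varepsilon$, the only minimizer is $u\equiv p$. Given $\varepsilon_j\to0$ and $\sigma_j>0$, minimizers converge to $U$ in $C([0,T];H)$ for all data $(u_0,f)$ if and only if $\sigma_j/\varepsilon_j\to0$.*

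(ii) *Let $d\in\{1,2\}$. There are $c,\varepsilon_0>0$, depending only on $T$, with the following property. Whenever $0<\sigma\le\varepsilon\le\varepsilon_0$, there are data with $\|f\|_{L^2(0,T;H)}\le1+T$ for which every minimizer fulfills*
$$\max_{[0,T]}\|u-U\|\ge c\big(\varepsilon^{1/2}+(\sigma/\varepsilon)^{1/3}\big).$$

In particular, the causal limit does not commute with the limit of vanishing interfacial energy. For the bar and the film at a given small $\sigma$, the two terms balance at $\varepsilon=\sigma^{2/5}$, where the worst-case error is of order $\sigma^{1/5}$.

The threshold reflects the rigidity of the constraint $\nabla v\in K$. Theorem 5.1 shows that it moves to $\sigma=o(\varepsilon^{1/2})$ for the energy density $\frac14(|\nabla v|^2-1)^2+\frac{\sigma^2}2|\Delta v|^2$ with periodic gradient. Heuristically, a new interface must repay its cost $\sigma$ within a time $\varepsilon$. A rigid facet can only collect work of order $\varepsilon$, whereas an elastic one releases the energy stored in a layer of width $\varepsilon^{1/2}$.

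For a fixed nonconvex energy, the causal limit is studied by Akagi & Stefanelli [AS16], Rossi, Savaré, Segatti & Stefanelli [RSSS19], and Gobbino & Quattrocchi [GQ26]. The closest work on joint limits is by Liero & Melchionna [LM19]. They combine the WED principle with evolutionary $\Gamma$-convergence for energies dominated by a convex part, a structure which (1.1) lacks. For minimizing movements, critical regimes and pinning are known from Braides [Bra14] and Ansini, Braides & Zimmer [ABZ19]. At the level of gradient flows, the limit $\sigma\to0$ of the elastic model is studied in one dimension in [BFG06, BBMN12]. We know of no earlier determination of the thresholds above.

The difficulty in Theorem 1.1 is that convex combinations are not admissible. Moreover, a minimizer may have so many interfaces that a competitor cannot afford to rebuild them. We mix the minimizer with a comparison state along the level sets of their difference. On average, the area of the new interfaces is then bounded independently of the existing microstructure. For affine states this is the classical zig-zag construction [Dal93, Ch. 20], and such staircase compositions are a known way to obtain convexity in scalar relaxation. Here we use them dynamically and keep track of their interfacial cost.

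## 2. Preliminaries

### 2.1. Notation and energy estimate

Put $\kappa=\sigma/\varepsilon$, and write $\|\cdot\|_2$ for the norm of $L^2(0,T;H)$. By [Bre73, Thm. 3.6], problem (1.2) has a unique solution. It satisfies $U(t)\in\mathcal C$, $\|U'\|_2\le\|f\|_2$, and
$$(f-U',z-U)\le0\quad\text{for all }z\in\mathcal C,\text{ a.e. in }(0,T).\tag{2.1}$$

Define
$$\mathcal A_s\varphi=\frac1\varepsilon\int_s^T\mathrm e^{-(t-s)/\varepsilon}\varphi(t)\,\mathrm dt,\qquad g(s)=\mathcal A_sf.$$
Then $\int_0^T\mathcal A_s\varphi\,\mathrm ds\le\int_0^T\varphi$ for $\varphi\ge0$. Moreover $\varepsilon g'=g-f$ and $g(T)=0$, and Young's inequality gives
$$\|g\|_2\le\|f\|_2,\qquad\|g\|_2\le\varepsilon^{-1/2}\|f\|_{L^1(0,T;H)},\qquad\|g(t)\|\le\varepsilon^{-1/2}\|f\|_2.\tag{2.2}$$

For use in Section 5, replace $\sigma P$ in (1.1) by any lower semicontinuous $E:H\to[0,\infty]$. An integration by parts shows that the WED functional equals, up to an additive constant,
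$$G(v)=\int_0^T\mathrm e^{-t/\varepsilon}\Lambda(v)\,\mathrm dt,\qquad\Lambda(v)=\frac12\|v'-g\|^2+\frac1\varepsilon E(v).$$

**Lemma 2.1 (Energy estimate).** *Let $u$ minimize $G$, with $G(u)<\infty$, and let $V(s)=\varepsilon\mathcal A_s\Lambda(u)$. Then, for all $s\in[0,T]$,*
$$V(s)+\frac12\int_0^s\|u'-g\|^2\le G(u)+\frac12\|g\|_2^2,\qquad\int_0^TE(u)\le\int_0^TV+\varepsilon G(u).\tag{2.3}$$

*Proof.* We have $\varepsilon\Lambda(u)=V-\varepsilon V'$, $V(0)=G(u)$, and $V(T)=0$. This gives the second inequality. Comparison with the trajectory stopped at time $s$ yields $V(s)\le E(u(s))+\frac\varepsilon2\mathcal A_s\|g\|^2$. Hence $V'+\frac12\|u'-g\|^2\le\frac12\mathcal A_s\|g\|^2$, and we integrate. ∎

Until Section 5, we take $E=\sigma P$.

### 2.2. Approximation by faceted states

**Lemma 2.2.** *For $z\in\mathcal C$ and $0<\ell\le1$ there is $\psi$ with $\|\psi-z\|_{L^\infty}\le\ell$ and $P(\psi)\le C/\ell$, where $C=C(\Omega,K)$.*

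*Proof.* We may assume that $1/\ell\in\mathbb N$. Set
$$\psi(x)=\min_{y\in\overline\Omega}\ \max_{k\in K}\Big(k\cdot x+\ell\Big\lceil\frac{z(y)-k\cdot y}{\ell}\Big\rceil\Big).$$
Since $\Omega$ is convex, $z(x)\le z(y)+\max_kk\cdot(x-y)$, and so $\psi\ge z$. The choice $y=x$ gives $\psi\le z+\ell$. In setting (D), replace $\psi$ by $\max\{-p,\min\{\psi,p\}\}$. As $|z|\le p$, the error does not increase.

The result is a continuous selection from finitely many affine functions $k\cdot x+\ell j$, with $k\in K$ and $j\in\mathbb Z$. Two different such functions can agree only on the hyperplanes $(k-k')\cdot x\in\ell\mathbb Z$, $k\ne k'$. Thus $\nabla\psi$ is locally constant off these hyperplanes, whose total area in $\Omega$ is at most $C/\ell$. ∎

### 2.3. Mixing along level sets

Fix a period $h>0$. For an offset $\omega\in[0,1]$, a fraction $\theta\in[0,1]$, and $r\in\mathbb R$, let $\chi(\theta,r)=1$ if the fractional part of $r/h-\omega$ is less than $\theta$. Let $\chi(\theta,r)=0$ otherwise, and put
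$$\Xi(\theta,r)=\int_0^r\chi(\theta,\rho)\,\mathrm d\rho,\qquad M^\theta(v,\psi)=v-\Xi(\theta,v-\psi).$$
The function $M^\theta(v,\psi)$ lies between $M^0(v,\psi)=v$ and $M^1(v,\psi)=\psi$. In particular, it respects the boundary condition.

The function $\Xi$ is continuous and piecewise affine in $(\theta,r)$. A given point $(\theta,r)$ lies on a break line for only finitely many $\omega$. Off these lines, $\partial_r\Xi=\chi$, while $q:=\partial_\theta\Xi$ is $h\operatorname{sgn}r$ times the number of points of $h(\mathbb Z+\omega+\theta)$ between $0$ and $r$. Writing $\mathbb E$ for the integral over $\omega$, we find
$$\mathbb E\chi=\theta,\qquad|q-r|\le h,\qquad\mathbb Eq=r,\qquad\mathbb Eq^2\le r^2+h^2.\tag{2.4}$$

**Lemma 2.3 (Convexity on average).** *If $P(v)$ and $P(\psi)$ are finite, then*
$$\mathbb E\,P\big(M^\theta(v,\psi)\big)\le(1-\theta)P(v)+\theta P(\psi)+\frac{2|\Omega|(\operatorname{diam}K)^2}{h}.$$

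*Proof.* Let $w=v-\psi$, and suppress the argument $\theta$. The gradient of the mixture is $(1-\chi(w))\nabla v+\chi(w)\nabla\psi$, which belongs to $K$ a.e.

Let $\chi_\delta$ be a mollification of $\chi$ in $r$. Since $\nabla w=0$ a.e. on each level set of $w$, the fields
$$X_\delta=(1-\chi_\delta(w))\nabla v+\chi_\delta(w)\nabla\psi$$
converge to that gradient in $L^1$. As $\chi_\delta(w)$ is Lipschitz, the product rule gives
$$|DX_\delta|\le(1-\chi_\delta(w))|D^2v|+\chi_\delta(w)|D^2\psi|+|\chi_\delta'(w)|\,|\nabla w|^2\,\mathrm dx.$$
For every $r$ we have $\mathbb E\chi_\delta(r)=\theta$ and $\mathbb E|\chi'_\delta(r)|\le2/h$. Integrate in $x$ and $\omega$, and use lower semicontinuity of the variation and Fatou's lemma. ∎

### 2.4. Existence for the minimum problem

The competitor in the next proof branches in time, in the spirit of [KM94, CO08].

**Proposition 2.4.** *For all $\varepsilon,\sigma>0$, the minimum of $F_{\varepsilon\sigma}$ is finite and attained. If $\sigma\le\varepsilon\le1$, every minimizer fulfills*
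$$\|u'\|_2\le C\big(\|g\|_2+\varepsilon^{1/6}\big),\qquad C=C(\Omega,K).\tag{2.5}$$

*Proof.* Fix $\ell\in(0,1]$. For $j\ge0$, let $t_j=3^{-j}\varepsilon$, and let $\psi_j$ be the approximation of $u_0$ from Lemma 2.2 at scale $\ell_j=2^{-j}\ell$. Put $v=\psi_0$ after time $t_0$. On $[t_{j+1},t_j]$, put $v=M^{\theta(t)}(\psi_{j+1},\psi_j)$, with $h=\ell_j$ and with $\theta$ increasing affinely from $0$ to $1$.

On this interval $|v_t|\le C\ell_j/t_j$, by (2.4). By Lemma 2.3, some offset gives $\int_{t_{j+1}}^{t_j}P(v)\le Ct_j/\ell_j$. Also $v(t)\to u_0$ uniformly as $t\to0$. Therefore
$$\inf G\le\|g\|_2^2+C\sum_{j\ge0}\Big(\frac{\ell_j^2}{t_j}+\frac{\kappa t_j}{\ell_j}\Big)+C\frac\sigma\ell\le\|g\|_2^2+C\Big(\frac{\ell^2}\varepsilon+\frac\sigma\ell\Big).$$

By compactness in $BV$, the functional $P$ is sequentially weakly lower semicontinuous on $H$. The Direct Method and Fatou's lemma thus provide a minimizer. If $\sigma\le\varepsilon\le1$, the choice $\ell=\varepsilon^{2/3}$ gives $\min G\le\|g\|_2^2+C\varepsilon^{1/3}$, and (2.5) follows from Lemma 2.1. ∎

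A minimizer belongs to the closed set $\mathcal C$ at all times. It is therefore equi-Lipschitz in space, and continuous in time with values in $L^\infty(\Omega)$.

## 3. Proof of Theorem 1.1

In this section $\sigma\le\varepsilon\le1$, $u$ is a minimizer, and constants have the dependence stated in the theorem.

### 3.1. Key estimate

The following inequality replaces the Euler equation.

**Lemma 3.1 (Key estimate).** *For all $s\in[0,T)$ and all $\psi$ with $P(\psi)<\infty$,*
$$\mathcal A_s(u'-g,u-\psi)\le C\mathcal A_s\|u-\psi\|^2+C\kappa^{2/3}+\sigma P(\psi)+\mathcal A_s\big[(t-s)\|g\|^2\big].\tag{3.1}$$

*Proof.* Let $w=u-\psi$, $\theta(t)=(t-s)_+/T$, and $\tilde u(t)=M^{\theta(t)}(u(t),\psi)$. For every offset, $\tilde u$ belongs to $H^1(0,T;H)$ and equals $u$ on $[0,s]$. Minimality gives
$$\mathcal A_s\big[\mathbb E\Lambda(\tilde u)-\Lambda(u)\big]\ge0.\tag{3.2}$$

By Fubini's theorem, $(\theta,w)$ avoids the break lines of $\Xi$ for a.e. $(\omega,t,x)$ with $t>s$. There,
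$$\tilde u_t=(1-\chi)u_t-q/T,$$
with $\chi$ and $q$ evaluated at $(\theta,w)$. We claim that
$$\frac12(\tilde u_t-g)^2-\frac12(u_t-g)^2\le-\frac qT(u_t-g)+\frac{3q^2}{2T^2}+\chi g^2.$$
For $\chi=0$, expand the square. For $\chi=1$, add the two inequalities
$$\frac12\Big(\frac qT+g\Big)^2\le\frac{q^2}{T^2}+g^2,\qquad-\frac12(u_t-g)^2\le-\frac qT(u_t-g)+\frac{q^2}{2T^2}.$$

Now (2.4) and Lemma 2.3 imply
$$\mathbb E\Lambda(\tilde u)-\Lambda(u)\le-\frac1T(u'-g,w)+C\|w\|^2+C\Big(h^2+\frac\kappa h\Big)+\theta\big(\|g\|^2+\kappa P(\psi)\big).$$
Choose $h=\kappa^{1/3}$, insert this in (3.2), and use $\mathcal A_s1\le1$ and $\mathcal A_s(t-s)\le\varepsilon$. ∎

### 3.2. Comparison with the relaxed flow

Let $\eta=u-U$. Given $s$, let $\psi$ be the approximation of $U(s)$ from Lemma 2.2 at scale $\varepsilon$. Then $\sigma P(\psi)\le C\kappa\le C\kappa^{2/3}$ and, for $t\ge s$,
$$\|U(t)-\psi\|^2\le2(t-s)\int_s^t\|U'\|^2+C\varepsilon^2.$$
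Furthermore,
$$(u'-g,\eta)\le(u'-g,u-\psi)+\varepsilon\|u'-g\|^2+\varepsilon^{-1}\|U-\psi\|^2.$$
Hence Lemma 3.1 yields
$$\mathcal A_s(u'-g,\eta)\le C\big(\mathcal A_s\|\eta\|^2+\kappa^{2/3}+\varepsilon\beta(s)\big),\tag{3.3}$$
where
$$\beta(s)=\mathcal A_s\Big[1+\|u'-g\|^2+\frac{t-s}\varepsilon\|g\|^2+\frac{t-s}{\varepsilon^2}\int_s^t\|U'\|^2\Big].$$
By Fubini's theorem, (2.2), and (2.5),
$$\int_0^T\beta\le T+\|u'-g\|_2^2+\|g\|_2^2+2\|U'\|_2^2\le C.$$

Set $y=\eta-\varepsilon g$. Then $\|y-\eta\|^2\le C\varepsilon$ at all times, and $y'=(u'-g)+(f-U')$ is bounded in $L^2(0,T;H)$. Testing (2.1) with $u(t)$ gives
$$(y',y)\le(u'-g,\eta)+\varepsilon\|y'\|\,\|g\|.\tag{3.4}$$
Extend $y$ by $y(T)$ beyond $T$, and define
$$Z(s)=\frac1\varepsilon\int_s^\infty\mathrm e^{-(t-s)/\varepsilon}\|y(t)\|^2\,\mathrm dt.$$
Since $\|y(t)-y(s)\|^2\le C|t-s|$, we have $Z(0)\le C\varepsilon$ and $\|y(s)\|^2\le2Z(s)+C\varepsilon$. By (3.3) and (3.4),
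$$Z'(s)=2\mathcal A_s(y',y)\le CZ(s)+C\kappa^{2/3}+C\varepsilon\big(1+\beta(s)+\mathcal A_s[\|y'\|\,\|g\|]\big).$$
The last bracket is bounded in $L^1(0,T)$. Gronwall's lemma gives $Z\le C(\varepsilon+\kappa^{2/3})$ on $[0,T]$, which proves (1.3). ∎

## 4. Proof of Theorem 1.2

We are now in setting (D). If $P(v)<\infty$, then $\nabla v$ takes finitely many values, so $D^2v$ is a pure jump measure. Being symmetric, its density has the form $\alpha\,\nu\otimes\nu$ with $|\nu|=1$. The norm of this matrix is $\sum_i|\alpha|\nu_i^2$. By slicing [AFP00, Sec. 3.11],
$$P(v)=\sum_{i=1}^d|D_i\partial_iv|(\Omega)=\sum_{i=1}^d\int\operatorname{Var}\big(\partial_iv|_L\big)\,\mathrm dL,\tag{4.1}$$
where $L$ runs over the lines parallel to $e_i$. On a.e. such line, $\partial_iv$ takes values in $\{-1,0,1\}$, so its essential variation is an integer.

### 4.1. Pinning of the pyramid

We have $P(p)=2d$. We claim that
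$$P(v)\ge2d+\big|\{|v|\ne p\}\big|\quad\text{whenever }P(v)<\infty.\tag{4.2}$$
Since $0\notin K$, the set $\{v=0\}$ is negligible. By the boundary condition, $\partial_iv$ therefore takes both values $\pm1$ on a.e. line parallel to $e_i$. Its variation is at least $2$. Call the line *good* if the variation equals $2$.

On a good line $\partial_iv$ is monotone. At its points with $|\partial_iv|=1$, we thus have
$$|v|=\min\{x_i,1-x_i\}\ge p\ge|v|.$$
At a.e. point, some $|\partial_iv|$ equals $1$. Hence, up to a null set, $\{|v|\ne p\}$ is covered by lines that are not good. These have variation at least $3$, and (4.2) follows from (4.1).

Let $u$ be a minimizer with $u_0=p$. Then $u_t=0$ a.e. on $\{|u|=p\}$, and $|g|\le\|f\|_{L^\infty}$. Consequently,
$$\Lambda(u)-\Lambda(p)\ge\Big(\kappa-\frac12\|f\|_{L^\infty}^2\Big)\big|\{|u|\ne p\}\big|.$$
If $\|f\|_{L^\infty}^2<2\kappa$, minimality forces $|u|=p$ a.e. Then $u_t=0$, so $u\equiv p$.

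If $\sigma_j/\varepsilon_j\not\to0$, choose $m>0$ with $m^2<2\sigma_j/\varepsilon_j$ along a subsequence, and take $f=-m$. Along it, the minimizers equal $p$. On the other hand, (2.1) is satisfied by $U(t)=\max\{p-mt,-p\}$. Together with Theorem 1.1, this proves (i).

### 4.2. Sharpness of $\varepsilon^{1/2}$

Fix $\varphi\in C_c^\infty(\Omega)$ with $\|\varphi\|=1$, and let $\alpha>0$ be small. Take
$$u_0=0,\qquad f=(\alpha\varepsilon)^{-1/2}\,\varphi\,1_{(T-\alpha\varepsilon,T)}.$$
Then $\|f\|_2=1$, and $U(t)=\int_0^tf$ for small $\varepsilon$. By (2.2), $\|g\|_2\le\alpha^{1/2}$. We can thus fix $\alpha$ and $\varepsilon_0$ so that (2.5) gives $\|u'\|_2\le\frac12$.

Over $(T-\alpha\varepsilon,T)$, the increment of $U$ has norm $(\alpha\varepsilon)^{1/2}$, and that of $u$ has at most half this norm. Hence $\max\|u-U\|\ge\frac14(\alpha\varepsilon)^{1/2}$. This proves (ii) when $\kappa^{1/3}\le\varepsilon^{1/2}$.

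### 4.3. Sharpness of $(\sigma/\varepsilon)^{1/3}$

Let $d\in\{1,2\}$. Extend $p$ by odd reflections to a checkerboard of pyramids on the torus $(\mathbb R/2n\mathbb Z)^d$. Its facets are the $\ell^1$-balls of radius $\frac12$ centered at the midpoints of the faces of the unit grid. The *core* of a facet is the concentric $\ell^1$-ball of radius $\frac18$. Given a state $v$, call a facet *broken* if $v-p$ is not constant on its core.

**Lemma 4.1 (Cost of breaking facets).** *Let $v$ be a Lipschitz function on the torus, with $\nabla v$ of bounded variation and with values in $K$. If $|v-p|\le\delta:=\frac1{32}$ and $v$ has $b$ broken facets, the total masses of the Hessians satisfy $|D^2v|\ge|D^2p|+b/4$.*

*Proof.* Let $d=2$. We use (4.1) on the torus. Consider a horizontal line at distance $m>0$ from the horizontal grid lines. Along it, $\partial_1p$ has variation $4n$.

*Lines with $m>\delta$.* The values of $v$ at $x_1\in\mathbb Z+\frac12$ alternate in sign. Hence $\partial_1v$ takes the values $\pm1$ alternately on the $2n$ intervals in between. Its variation is at least $4n$.

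*Additional variation for $m>\frac38$.* Suppose that the line crosses the core of a facet centered at abscissa $k\in\mathbb Z$, on which $\partial_1p=s\in\{\pm1\}$. Across each of the intervals $(k-\frac12,k-\frac14)$ and $(k+\frac14,k+\frac12)$, the function $sp$ increases by more than $2\delta$. So $\partial_1v$ takes the value $s$ on both.

Suppose also that $\partial_1v=s$ throughout the middle segment $|x_1-k|<\frac14$. The function $v$ is $1$-Lipschitz for the maximum norm. For each point of the $\ell^1$-ball having this segment as a diagonal, the maximum-norm distances to the two endpoints sum to $\frac12$. Hence $v-sx_1$ is constant on that ball, which contains the core.

A broken facet therefore forces $\partial_1v$ to leave the value $s$ and return to it. This adds at least $2$ to the variation, on a set of lines of measure $\frac14$.

*Lines with $m\le\delta$.* The line crosses $2n$ cores, on which $\nabla p$ equals $e_2$ and $-e_2$ alternately. If two consecutive facets are unbroken, $v$ is constant along the line in both cores. The two constants have the form $x_2+c_1$ and $-x_2+c_2$, so they differ on all lines but one. Then $\partial_1v$ has variation at least $2$ between the cores. Each broken facet thus lowers the bound $4n$ by at most $4$, on a set of lines of measure $2\delta$.

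Vertical lines are treated in the same way. In total, each broken facet contributes at least $\frac12-8\delta=\frac14$. For $d=1$ there is a single line, which behaves as in the case $m=\frac12$, and each broken facet contributes at least $2$. ∎

Assume now that $\varepsilon^{1/2}\le\kappa^{1/3}\le1$. Let $n=\lceil(4/\kappa)^{1/3}\rceil$, so that $4\le\kappa n^3\le32$. Take $u_0(x)=p(nx)/n$. Let $f=-u_0$ on the rescaled cores, and $f=0$ elsewhere. Then $\|f\|_2\le1+T$, $P(u_0)=2dn$, and both $\|f\|$ and $\|u_0\|$ are comparable to $1/n$.

*The minimizer is pinned.* Let $u$ be a minimizer. Let $t^*$ be the first time at which $\|u-u_0\|_{L^\infty}=\delta/n$, with $t^*=T$ if there is none. Extend $u$ and $f$ by odd reflections. This creates no interfaces, since a gradient can jump only in the normal direction and the normal derivative is even.

For a.e. $t<t^*$, let $b(t)$ be the number of broken facets. After rescaling, Lemma 4.1 gives
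$$2^d\kappa\big(P(u)-P(u_0)\big)\ge\tfrac14\kappa n^{1-d}b\ge n^{-d-2}b.$$
The load has zero mean on each core $B$. Hence $\int_Bf(u-u_0)$ vanishes whenever that facet is unbroken, and so does its derivative $\int_Bfu_t$ at a.e. such time. Since $\int_Bf^2\le n^{-d-2}$ and $g=(1-\mathrm e^{-(T-t)/\varepsilon})f$, we obtain
$$|(g,u')|\le\tfrac14\|u'\|^2+2^{-d}n^{-d-2}b.$$

It follows that $\Lambda(u)-\Lambda(u_0)\ge\frac14\|u'\|^2$ before $t^*$. After $t^*$, we use $\Lambda(u)-\Lambda(u_0)\ge-\Lambda(u_0)\ge-Cn^{-2}$. Minimality gives
$$\int_0^{t^*}\mathrm e^{-t/\varepsilon}\|u'\|^2\le Cn^{-2}\int_{t^*}^T\mathrm e^{-t/\varepsilon}\,\mathrm dt.\tag{4.3}$$
By the Cauchy–Schwarz inequality, $\|u(t^*)-u_0\|^2\le C\varepsilon^2n^{-2}$.

If $t^*<T$, the Lipschitz bound in space yields $\|u(t^*)-u_0\|^2\ge cn^{-d-2}$. This is impossible for small $\varepsilon$, because $\varepsilon^2n^d\le C\varepsilon$. Thus $t^*=T$, and (4.3) shows that $u\equiv u_0$.

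*The relaxed flow moves.* Let $\rho=\max\|U-u_0\|$. Test (2.1) with $z=0$, and use $(f,u_0)=-\|f\|^2$ to get
$$-\rho\|u_0\|\le\tfrac12\|U(T)\|^2-\tfrac12\|u_0\|^2\le\int_0^T(f,U)\le T\big(\rho\|f\|-\|f\|^2\big).$$
Hence $\rho\ge c/n\ge c'\kappa^{1/3}$. This completes the proof of (ii). ∎

## 5. Extensions and comments

### 5.1. Elastic phases

Let now $\Omega=(\mathbb R/\mathbb Z)^d$, and fix a mean slope $a\in\mathbb R^d$. The potential $W(\xi)=\frac14(|\xi|^2-1)^2$ has the convex envelope $W^{**}(\xi)=\frac14(|\xi|^2-1)_+^2$. Define
$$E_\sigma(v)=\int_\Omega\Big(W(a+\nabla v)+\frac{\sigma^2}2|\Delta v|^2\Big),\qquad\phi(v)=\int_\Omega W^{**}(a+\nabla v),$$
with domains $H^2\cap W^{1,4}$ and $W^{1,4}$, respectively. Interfaces again cost of order $\sigma$ per unit area. We consider (1.1) with $E_\sigma$ in place of $\sigma P$. For smooth $u_0$, minimizers exist by the Direct Method.

**Theorem 5.1 (Elastic threshold).** *For positive sequences $\varepsilon_j,\sigma_j\to0$, the following are equivalent.*

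(a) *$\sigma_j^2/\varepsilon_j\to0$.*

(b) *For all $a\in\mathbb R^d$, all $u_0\in C^\infty(\Omega)$, and all loads $f_j\to f$ in $L^2(0,T;H)$, every sequence of minimizers converges in $C([0,T];H)$ to the solution of $U'+\partial\phi(U)\ni f$, $U(0)=u_0$.*

The proof requires recovery states at a distance of order $\sigma$, uniformly over all states.

**Lemma 5.2.** *For each $\delta\in(0,1)$ there are $C_\delta,\sigma_\delta>0$ such that the following holds. If $\sigma\le\sigma_\delta$ and $m:=1+\phi(v)<\infty$, then some smooth $\psi$ fulfills*
$$\|\psi-v\|^2\le C_\delta\sigma^2m,\qquad E_\sigma(\psi)\le\phi(v)+2\delta m.$$

*Proof.* We mollify $v$ and add a standard corrugation. For $|\xi|<1$, let $t_-<0<t_+$ solve $|\xi+te_1|=1$. Let $\gamma_0(\xi,\cdot)$ be the $1$-periodic function of mean zero which equals first $t_+$ and then $t_-$ on $(0,1)$. Put $\gamma_0=0$ for $|\xi|\ge1$. Then $W(\xi+\gamma_0e_1)=W^{**}(\xi)$.

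Since $|\gamma_0|\le2$ and $\int_0^1\gamma_0^2=(1-|\xi|^2)_+$, the map $\xi\mapsto\gamma_0(\xi,\cdot)$ is continuous into $L^4(0,1)$, with compact support. Mollify in both variables and take a primitive in the second. This gives a smooth $\Gamma(\xi,y)$, periodic in $y$ and compactly supported in $\xi$, such that
$$\overline W(\xi):=\int_0^1W(\xi+\Gamma_ye_1)\,\mathrm dy\le W^{**}(\xi)+\delta.$$
We can write $W(\xi+\Gamma_ye_1)=\overline W(\xi)+\Theta_y(\xi,y)$, where $\Theta$ is again smooth, periodic in $y$, and compactly supported in $\xi$.

Let $\ell\le r\le1$, with $1/\ell\in\mathbb N$. Let $v_r$ be the mollification of $v$ at scale $r$, and set
$$\xi=a+\nabla v_r,\qquad\psi=v_r+\ell\,\Gamma(\xi,x_1/\ell).$$
Then $\|D^k\xi\|_{L^4}\le Cr^{-k}m^{1/4}$ for $k\le2$, and $\|\psi-v\|^2\le C_\delta r^2m$. Moreover,
$$|a+\nabla\psi-\xi-\Gamma_ye_1|\le C_\delta\ell|D\xi|,\qquad|\Delta\psi|\le C_\delta\big(\ell^{-1}+|D\xi|+\ell|D\xi|^2+\ell|D^2\xi|\big).$$
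Periodicity gives $\int_\Omega\Theta_y(\xi,x_1/\ell)=-\ell\int_\Omega\Theta_\xi\cdot\partial_1\xi$, and Jensen's inequality gives $\phi(v_r)\le\phi(v)$. With Hölder's inequality, we conclude that
$$E_\sigma(\psi)\le\phi(v)+\delta+C_\delta\Big(\frac\ell r+\frac{\sigma^2}{\ell^2}\Big)m.$$
Take $\ell\in[N\sigma,2N\sigma]$ and $r=N\ell$, with $N=N(\delta)$ large. ∎

### 5.2. Proof of Theorem 5.1

We drop the index $j$ from $\varepsilon$, $\sigma$, and the minimizers $u$. Write $W=W^{**}+R$, where $R(\xi)=\frac14(1-|\xi|^2)_+^2$. Then $R\in C^1$, $0\le R\le\frac14$, and $|DR|^2\le4R$. The functional $E_\sigma(v)-\int_\Omega R(a+\nabla v)$ is convex.

*(a) implies (b).* Comparison with the constant trajectory bounds $G(u)$. By Lemma 2.1, $\|u'\|_2$ and $\int_0^TE_\sigma(u)$ are bounded.

For a.e. $s$, apply Lemma 5.2 to $v=u(s)$. Compare $u$ with the trajectory which, from time $s$ on, moves affinely from $v$ to $\psi$ in time $\delta\varepsilon$ and then rests. This gives
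$$\begin{aligned}V(s)&\le\frac{\|\psi-v\|^2}{\delta\varepsilon}+\varepsilon\mathcal A_s\|g\|^2+\delta\big(E_\sigma(v)+E_\sigma(\psi)+1\big)+E_\sigma(\psi)\\&\le\phi(v)+\Big(C\delta+C_\delta\frac{\sigma^2}\varepsilon\Big)\big(1+E_\sigma(v)\big)+\varepsilon\mathcal A_s\|g\|^2.\end{aligned}$$
Insert this in the second inequality of (2.3). Letting $j\to\infty$ and then $\delta\to0$, we obtain $\int_0^T(E_\sigma(u)-\phi(u))\to0$. In particular,
$$DR(a+\nabla u)\to0\quad\text{in }L^2(\Omega\times(0,T)).\tag{5.1}$$

Let $z\in C^\infty(\Omega)$ and $0\le\zeta\in C_c^\infty(0,T)$. Compare $u$ with $u-\alpha\varepsilon\mathrm e^{t/\varepsilon}\zeta(u-z)$, and let $\alpha\downarrow0$. Use convexity for the convex part of the energy, and drop the nonnegative term $\varepsilon\zeta\|u'\|^2$. We get
$$\begin{aligned}&\int_0^T(\zeta+\varepsilon\zeta')(u',u-z)+\int_0^T\zeta\big(\phi(u)-\phi(z)-(f_j,u-z)\big)\\&\qquad\le\int_0^T\zeta\Big(\frac{\sigma^2}2\|\Delta z\|^2-\int_\Omega DR(a+\nabla u)\cdot\nabla(u-z)\Big).\end{aligned}$$
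By (5.1), the right-hand side tends to zero.

The minimizers are bounded in $H^1(\Omega\times(0,T))$ and equicontinuous in $H$. A subsequence therefore converges to some $U$, strongly in $C([0,T];H)$ and weakly in $H^1(0,T;H)$. By lower semicontinuity,
$$(U'-f,U-z)+\phi(U)\le\phi(z)\quad\text{a.e. in }(0,T).$$
Smooth functions contain a countable dense subset of $W^{1,4}$, so $U'+\partial\phi(U)\ni f$. Uniqueness gives convergence of the whole sequence.

*(b) implies (a).* Suppose that $\sigma^2\ge4\mu^2\varepsilon$ along a subsequence, for some $\mu\in(0,\frac12)$. Choose $a$ parallel to $e_1$, and a smooth nonconstant $u_0=u_0(x_1)$, such that $1-\mu<|a+\nabla u_0|^2<1$. Put
$$f=-\operatorname{div}DW(a+\nabla u_0),\qquad f_j=f+\sigma_j^2\Delta^2u_0.$$
The function $s^3-s$ is strictly monotone on the range of the slope, so $f\ne0$. Since $\partial\phi(u_0)=\{0\}$, the flow $U$ is not stationary.

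For $|\xi|^2\ge1-\mu$ and $\eta\in\mathbb R^d$,
$$W(\xi+\eta)-W(\xi)-DW(\xi)\cdot\eta=\tfrac12(|\xi|^2-1)|\eta|^2+\tfrac14(2\xi\cdot\eta+|\eta|^2)^2\ge-\tfrac\mu2|\eta|^2.$$
With $w=v-u_0$ and $\|\nabla w\|^2\le\|w\|\,\|\Delta w\|$, it follows that
$$E_\sigma(v)-E_\sigma(u_0)-(f_j,w)\ge\frac{\sigma^2}2\|\Delta w\|^2-\frac\mu2\|\nabla w\|^2\ge-\frac{\|w\|^2}{32\varepsilon}.$$
For trajectories with $w(0)=0$, an integration by parts gives (compare [MS11, (2.6)])
$$\int_0^T\mathrm e^{-t/\varepsilon}\|w\|^2\le4\varepsilon^2\int_0^T\mathrm e^{-t/\varepsilon}\|w'\|^2.$$
Therefore $G(v)-G(u_0)\ge\frac38\int_0^T\mathrm e^{-t/\varepsilon}\|w'\|^2$. Along the subsequence, the only minimizer is the constant $u_0$, and (b) fails. ∎

### 5.3. Scope of the results

The mixing of Subsection 2.3 uses that states are scalar. The optimality of the exponent $\frac13$ is proved for $d\le2$, with data depending on $\sigma/\varepsilon$. The counterexample in Theorem 1.2(i) has fixed data and works in every dimension. Above the thresholds we exhibit pinned minimizers, but we do not identify the limit evolution for general data.
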